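\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\X{\mathcal{X}}
\def\O{\mathcal{O}}
\def\Q{\mathcal{Q}}
\def\U{\mathcal{U}}
\def\1{\mathbf{1}}
\def\SR{\mathrm{SR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Following the Leader Has Nearly Linear Regret\\ in Online Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online maximization of monotone DR-submodular utilities $f_1,\dots,f_T$ and ask whether the learner can act on their running average alone. For concave utilities it can, since Follow the Leader and its regularized versions have optimal regret. For DR-submodular utilities we prove three results. $(1)$ Every rule that chooses its action from at most $\exp(T^3)$ value, gradient and Hessian queries to the running average has $(1-\frac1e)$-regret at least $T/\mathrm{polylog}(T)$. This holds in dimension $\mathrm{poly}(T)$ for i.i.d.\ utilities that are all smooth and strongly DR-submodular, on instances where the algorithm of Sadeghi, Raut and Fazel for such utilities has regret $\mathrm{polylog}(T)$. $(2)$ A rule with $\O(\ln T)$ queries per round has stochastic regret $\O(T/\ln T)$, so the lower bound is tight up to the power of the logarithm. $(3)$ With unrestricted access to the average, stochastic regret $\O(T^{2/3})$ is possible. In statistical terms, averaging the data raises the dimension-free sample complexity of query-efficient DR-submodular maximization from $\O(\epsilon^{-2})$ to $\exp(\epsilon^{-\Theta(1)})$. The lower bound also holds for smooth utilities whose mean is strongly concave.
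\end{abstract}

\section{Introduction}
In online optimization, a learner picks $x_t$ from a convex set $\K$ in each round $t\in[T]$ and earns $f_t(x_t)$, where $f_t$ is disclosed only afterwards. The simplest strategy is to average the utilities seen so far and pass the average to an offline solver, perhaps with regularization, noise or early stopping. For concave utilities this strategy is optimal: Follow the Regularized Leader has regret $\O(\sqrt T)$, and Follow the Leader (FTL) has regret $\O(\ln T)$ under strong concavity \cite{HAK}.

Sadeghi, Raut and Fazel \cite{SRF} treat monotone DR-submodular utilities in two different ways. For adversarial strongly DR-submodular utilities, their Algorithm~1 runs many copies of FTL on concave surrogates and has logarithmic $(1-\frac1e)$-regret. It evaluates each $f_t$ only at points chosen before $f_t$ arrives. For i.i.d.\ utilities, their Algorithm~2 follows the simple strategy: in each round it restarts an offline Frank-Wolfe method on the running average. This suggests a question.
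\begin{center}
\emph{Is there an offline solver that can play the role of the leader for (strongly) DR-submodular utilities?}
\end{center}
We show that no query-efficient solver can, even when the utilities are i.i.d., smooth and strongly DR-submodular all at once.

\subsection{Preliminaries}
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $t_+=\max\{t,0\}$, and $\partial_\ell$ for the partial derivative in coordinate $\ell$. Utilities are defined on a box $\X=[0,b]^n$. The set $\K\subseteq\X$ is convex and compact, contains $0$, and has diameter $R$. A function $f$ is normalized if $f(0)=0$, monotone if $\nabla f\succeq0$, $\beta$-Lipschitz if $\|\nabla f\|\le\beta$, and $L$-smooth if $\nabla f$ is $L$-Lipschitz.\\
\textbf{DR-submodular functions.} A $C^2$ function is DR-submodular if all entries of its Hessian are non-positive. It is $\mu$-strongly DR-submodular if in addition the diagonal entries are at most $-\mu$. This is the condition of \cite[Lemma~1]{SRF}. A monotone DR-submodular $f$ is concave along non-negative directions \cite{Bian}, and hence
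\begin{equation}\label{eq:dr}
f(x')\le f(x\vee x')\le f(x)+\ip{\nabla f(x)}{x'}\qquad\forall x,x'\in\X.
\end{equation}
\textbf{Regret.} The $(1-\frac1e)$-regret is $R_T=(1-\frac1e)\max_{x\in\K}\sum_tf_t(x)-\sum_tf_t(x_t)$. For i.i.d.\ utilities with mean $f$ and $x^*\in\argmax_\K f$, the stochastic regret is $\SR_T=\sum_t\big((1-\frac1e)f(x^*)-f(x_t)\big)$.

\subsection{Related work}
\textbf{Online submodular maximization.} Regret $\O(\sqrt T)$ is obtained by the meta-algorithms of \cite{SG,CHK} and by boosted gradient ascent \cite{Zhang}. Logarithmic bounds under strong DR-submodularity are in \cite{SRF,SF}. These algorithms access the individual utilities. Kakade, Kalai and Ligett \cite{KKL} observed that Follow the Perturbed Leader \cite{KV} can fail when it is combined with a particular approximation algorithm. That leaves room for a better solver or perturbation, which our result excludes.\\
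\textbf{Full-batch stochastic optimization.} For convex losses, empirical minimizers can overfit \cite{SSSS,Feldman}, but regularized ones do not \cite{SSSS}. The closest work to ours is by Amir, Carmon, Koren and Livni \cite{ACKL}, whose oracle model we use. They show that methods which only query the empirical average of nonsmooth convex losses need $\Omega(\epsilon^{-4})$ queries. With that many queries, $\O(\epsilon^{-2})$ samples suffice \cite{BFGT}. When only the mean is convex, Kale, Sekhari and Sridharan \cite{KSS} show on nonsmooth instances that regularized empirical minimization fails and that gradient descent has error $\tilde\Omega(m^{-5/12})$ from $m$ samples. Our bound is $1/\mathrm{polylog}(m)$, holds for smooth functions, and covers every query-efficient method.\\
\textbf{Lower bound techniques.} We use several known ideas. An average can be traced back to its summands by inner products \cite{DSSUV}, and tracing underlies lower bounds for adaptive data analysis \cite{HU}. Losses indexed by exponentially many nearly orthogonal vectors appear in \cite{Feldman}, and losses that decode the sample from the iterate appear in \cite{SSK}. Chains of hidden directions go back to Nemirovski \cite{Nem}. Our base function is a version of the hidden-set instance for $1-\frac1e$ \cite{MSV}, and Li, Liu and Vondr\'ak \cite{LLV} multiplied such an instance by a chain to bound adaptivity. We add two ingredients: a smooth mechanism that amplifies the trace of the sample from $1/m$ to a constant, and an embedding that keeps every individual utility DR-submodular.

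\begin{table}[t]\centering\small
\begin{tabular}{c|c|c|c}
Paper & Utilities & Access & Regret\\\hline
FTL \cite{HAK} & $\mu$-strongly concave & running average & $\O(\mu^{-1}\ln T)$\\\hline
\cite[Algorithm 1]{SRF} & $\mu$-strongly DR-submodular & individual $f_t$ & $\O(\mu^{-1}\ln T)$\\\hline
Theorem \ref{thm:lb} & same, i.i.d., $\mu=(\ln T)^{-C}$ & average, $\exp(T^3)$ queries & $\ge T/(\ln T)^C$\\\hline
Theorem \ref{thm:ub} & DR-submodular, i.i.d. & average, $\O(\ln T)$ queries & $\O(T/\ln T)$\\\hline
Theorem \ref{thm:env} & DR-submodular, i.i.d. & average, unrestricted & $\O(T^{2/3})$\\\hline
\end{tabular}
\caption{Dimension-free bounds for $\beta,L,R=\O(1)$. The ratio is $1$ in the first row and $1-\frac1e$ in the others.}
\label{tab}
\end{table}

\subsection{Contributions}
$\bullet$ In Section \ref{sec:lb}, we define leader rules and show that every query-efficient one has regret $T/\mathrm{polylog}(T)$ in the i.i.d., random order and adversarial models. One consequence is that the dimension-free $\tilde\O(\sqrt T)$ bound stated in \cite[Theorem~4]{SRF} fails, and no change of the offline solver repairs it. We also prove the lower bound for utilities with a strongly concave mean.\\
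$\bullet$ In Section \ref{sec:ub}, we give an efficient leader rule with stochastic regret $\O(T/\ln T)$ and an inefficient one with stochastic regret $\O(T^{2/3})$. Thus the lower bound needs both its logarithmic factor and a limit on queries.\\
Table \ref{tab} compares these bounds with earlier ones. The proofs are in the Appendix.

\section{Leader rules for online strongly DR-submodular maximization}\label{sec:lb}
Let $\bar f_m=\frac1m\sum_{t=1}^mf_t$.
\begin{defn}(\textbf{Leader rule})
A leader rule with $Q$ queries chooses $x_{m+1}\in\K$ after at most $Q$ adaptive queries. A query is a point $x\in\X$, and the answer is the exact value, gradient and Hessian of $\bar f_m$ at $x$. The rule knows $m$, $T$, $\K$ and the parameters of the function class. It has unlimited computation and a random seed that is shared by all rounds. It keeps no other information between rounds.
\end{defn}
The definition covers any oracle-based solver run on $\bar f_m$, with any regularizer, perturbation, smoothing or stopping rule. Some limit on memory is necessary, because answers from two consecutive rounds can be subtracted to query a single $f_t$.

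\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ with the following property. For all large $T$ and $n=T^8$, there are a box $\X\subset\R^n$ and a scaled cardinality polytope $\K\subset\X$ with $R\le2$ such that, for every leader rule with at most $\exp(T^3)$ queries, some finitely supported distribution over normalized, monotone, $1$-Lipschitz, $1$-smooth and $(\ln T)^{-C}$-strongly DR-submodular functions on $\X$ gives
\[
\E[\SR_T]\ge\frac{T}{(\ln T)^C}.
\]
Moreover, for each $1\le m<T$, some such distribution gives $\E f(x_{m+1})\le(1-\frac1e)f(x^*)-(\ln T)^{-C}$.
\end{theorem}

On the same instances, Algorithm~1 of \cite{SRF} has regret $\O((\ln T)^{C+1})$. The lower bound extends to the other two models of \cite{SRF}. Indeed, $\E[R_T]\ge\E[\SR_T]$ for i.i.d.\ utilities, and an i.i.d.\ sequence conditioned on its multiset is in uniformly random order. Hence $\E[R_T]\ge T/(\ln T)^C$ for some fixed multiset in random order, and therefore for some fixed sequence.

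Algorithm~2 of \cite{SRF}, run with the exact gradients of the $f_t$, is a leader rule with $\O(\sqrt T)$ queries, and our instances satisfy their Assumption~1 with $L=1$ and $\sigma=2$. So the bound $\O((LR^2+\sigma R)\sqrt T)$ claimed for it does not hold in general. Their proof treats the errors $\nabla f_\tau(x)-\nabla f(x)$, $\tau\le t$, as uncorrelated at a point $x$ that depends on $f_1,\dots,f_t$. Their other two algorithms are not leader rules, and this issue does not arise for them.

The proof of Theorem \ref{thm:lb} has three parts.\\
$\bullet$ \textbf{A chain.} For hidden Gaussian vectors $\theta_1,\dots,\theta_{k+1}$ with $k\approx\log_2T$, a convex penalty $P$ charges every action of large mass that is uncorrelated with $\theta_{k+1}$.\\
$\bullet$ \textbf{Amplification.} The average over a sample $S$ shows $\theta_1$ plus sampling noise. A query correlated with this vector has correlation about $1/m$ with the noise of each member of $S$, so it identifies $S$. Smoothness lets the members of $S$ react to so weak a signal only slightly: they tilt $\theta_2$ by about $2/m$ towards a vector specific to $S$. The rule cannot separate the tilt from $\theta_2$, so the signal doubles. After $k$ links it has constant size, and the members of $S$ erase the last link. The rule then never sees $\theta_{k+1}$, although a fresh utility would reveal it.\\
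$\bullet$ \textbf{Embedding.} We insert these penalties into an instance that is tight for $1-\frac1e$. Restoring DR-submodularity by a global concave term would create more slack than the penalty removes. We instead add curvature in a thin layer only, and linearize in the hidden coordinates outside that layer.

The first two parts already give a result for concave means.
\begin{theorem}\label{thm:conc}
Let $T$, $n$ and $\K$ be as in Theorem \ref{thm:lb}. For every leader rule with at most $\exp(T^3)$ queries in $\K$, there is a distribution over $1$-Lipschitz, $1$-smooth functions on $\K$ whose mean $f$ is $(\ln T)^{-C}$-strongly concave and satisfies $\E\sum_t(f(x^*)-f(x_t))\ge T/(\ln T)^C$. For each $1\le m<T$, some such distribution gives $\E f(x_{m+1})\le f(x^*)-(\ln T)^{-C}$.
\end{theorem}

\section{Leader rules with sublinear regret in the i.i.d.\ model}\label{sec:ub}
Algorithm \ref{alg} uses the regularized Frank-Wolfe step of Sadeghi and Fazel \cite{SF}. Each step at most doubles the sampling error, so we stop after logarithmically many steps.
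\begin{algorithm}[h]
\caption{Short Frank-Wolfe leader, round $m+1\ge2$}\label{alg}
\begin{algorithmic}
\STATE Set $J=\lceil\frac14\log_2(m+1)\rceil$ and $x^{(0)}=0$.
\FOR{$j=0$ {\bfseries to} $J-1$}
\STATE $v^{(j)}=\mathrm{Proj}_\K\big(\frac JL\nabla\bar f_m(x^{(j)})\big)$ and $x^{(j+1)}=x^{(j)}+\frac1Jv^{(j)}$.
\ENDFOR
\STATE Play $x_{m+1}=x^{(J)}$.
\end{algorithmic}
\end{algorithm}
\begin{theorem}\label{thm:ub}
Let the $f_t$ be i.i.d.\ and $L$-smooth, with $\E\|\nabla f_t(x)-\nabla f(x)\|^2\le\sigma^2$ on $\K$. Let their mean $f$ be normalized, monotone, $\beta$-Lipschitz and DR-submodular. Then Algorithm \ref{alg} satisfies
\[
\E f(x_{m+1})\ge\Big(1-\frac1e\Big)f(x^*)-\frac{LR^2}{2J}-\frac{2^J\sigma R}{\sqrt m},
\qquad
\E[\SR_T]\le\O\Big(\frac{LR^2T}{\ln T}+\sigma RT^{3/4}+\beta R\Big).
\]
\end{theorem}
Suppose that $\beta=L=1$ and $R\le2$, and that we want expected value $(1-\frac1e)f(x^*)-\epsilon$ in every dimension $n$, using at most $\exp(n^{3/8})$ queries to the empirical average when $n$ is large. Theorems \ref{thm:lb} and \ref{thm:ub} place the number of samples needed between $\exp(\Omega(\epsilon^{-1/C}))$ and $\exp(\O(\epsilon^{-1}))$. With access to individual samples, $\O(\epsilon^{-2})$ suffice by online-to-batch conversion of \cite{CHK}.

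The average does contain enough information to learn at a polynomial rate. Let $F^+$ denote the concave envelope of $F$ on $\K$, that is, $F^+(x)=\max\{\E F(Y):Y\in\K,\ \E Y=x\}$.
\begin{theorem}\label{thm:env}
Let the $f_t$ be i.i.d., normalized, monotone, $\beta$-Lipschitz and DR-submodular. The rule $x_{m+1}=\argmax_{x\in\K}\big(\bar f_m^{\,+}(x)-\frac{\lambda_m}2\|x\|^2\big)$ with $\lambda_m=\beta m^{-1/3}/R$ satisfies $\E[\SR_T]\le\O(\beta RT^{2/3})$.
\end{theorem}

\section{Conclusion and future work}
Strong DR-submodularity gives the logarithmic regret familiar from strong concavity, but not by following the leader: the best dimension-free stochastic regret of a query-efficient leader rule is $T/(\ln T)^{\Theta(1)}$. Our construction is asymptotic, and we have not optimized the exponent $C$ or the dimension $T^8$. The exact power of the logarithm, the regret as a function of $n$, and the amount of memory between rounds needed to escape the lower bound remain open.

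\appendix
\section*{Appendix}
\section*{Missing proofs}
\subsection*{Proof of Theorem \ref{thm:lb}}
Throughout, $T$ is large and $\O(\cdot)$ hides absolute constants. A function counts as its own partial derivative of order $0$. Set
\[
k=\lceil\log_2T\rceil+1,\quad n=T^8,\quad M=T^3,\quad\varepsilon=T^{-2},\quad\nu=\sqrt{\tfrac{2}{\pi(k+1)}},\quad\tau=\tfrac{\nu}{8k}.
\]
Let $h$ be an integer with $p:=h/n\in[T^{-1/2},\frac14]$. We fix $h$ in Step 4, and no constant in Steps 1--3 depends on it. Until the final rescaling, we write $s=\1^Tx$ and work with
\[
\X=[0,1/h]^n,\qquad\X_0=\{x\in\X:s\le2k\},\qquad\K=\{x\in\X:s\le1\}.
\]
Note that $\|x\|^2\le2k/h$ on $\X_0$. Fix a $C^\infty$ non-increasing function $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\phi(t)=\int_0^t(1-\zeta(r/\tau))\,dr$. Then $\phi$ is convex, vanishes on $(-\infty,\tau]$, and satisfies $t-2\tau\le\phi(t)\le t_+$. Its derivatives of orders $1$ to $5$ are bounded by $k^{\O(1)}$.

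\paragraph{Step 1: Random vectors.}
The letter $S$ ranges over subsets of $[M]$ with $1\le|S|\le T$. There are $\exp(\O(T\ln T))$ of them. Draw independent standard Gaussian vectors $\theta_1,\dots,\theta_{k+1}$, $\xi_1,\dots,\xi_M$ and $g_2,\dots,g_k$ in $\R^n$. For each $S$ and $2\le j\le k$, obtain $w_{S,j}$ by multiplying the entries of $g_j$ by fresh independent uniform signs. Each $w_{S,j}$ is standard Gaussian, and sharing the magnitudes keeps the entries of all these vectors small.

Let $G=\{\ell\in[n]:\sum_{j=1}^{k+1}(\theta_j)_\ell>0\}$. Let $H$ be a uniformly random $h$-subset of $G$ (or $H=[h]$ if $|G|<h$), and let $x^\circ=\1_H/h\in\K$. Define the indexed families $\U_1=\{\xi_i\}_{i\in[M]}$ and $\U_j=\{w_{S,j}\}_S$ for $2\le j\le k$, and set
\[
\Q=\{\nu\1-\theta_1\}\cup\{\theta_j-\theta_{j+1}\}_{j\in[k]}\cup\U_1\cup\dots\cup\U_k,\qquad\|y\|_\Q=\max_{q\in\Q}|\ip qy|.
\]
\begin{lemma}\label{lem:good}
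With probability at least $1-1/T$, the following event $\mathcal E$ holds.\\
(i) $|G|\ge n/3$, and all entries of the vectors $\theta_j$, $\xi_i$, $g_j$ and $M^{-1/2}\sum_i\xi_i$ lie in $[-k,k]$.\\
(ii) $|\ip{w_{S,j}}{w_{S',j}}|\le n/T^3$ for all $S\ne S'$ and all $j$.\\
(iii) $\|x^\circ\|_\Q\le\varepsilon$.
\end{lemma}
\begin{proof}
In (i), $|G|$ is binomial with mean $n/2$, and each of $\mathrm{poly}(T)$ standard Gaussians leaves $[-k,k]$ with probability at most $2e^{-k^2/2}$. Given $g_j$ as in (i), Hoeffding's inequality bounds the failure probability of one pair in (ii) by $2\exp(-T^2/(2k^4))$.

For (iii), condition on $G$ and $H\subseteq G$. The tuples $((\theta_j)_\ell)_{j\le k+1}$, $\ell\in H$, are independent standard Gaussian vectors conditioned on having a positive sum. Each of their entries has mean $\nu$ and a density at most twice the Gaussian density. The vectors $\xi_i$ and $w_{S,j}$ are independent of $(G,H)$. So for each $q\in\Q$, $\ip q{x^\circ}$ is an average of $h$ independent centered $\O(1)$-subgaussian variables. It leaves $[-\varepsilon,\varepsilon]$ with probability at most $2\exp(-\Omega(T^{3.5}))$. A union bound completes the proof.
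\end{proof}

\paragraph{Step 2: The penalties.}
Write $a_j=\ip{\theta_j}x$ and $d_j=a_j-a_{j+1}$. The chain is the convex function
\begin{equation}\label{eq:chain}
P(x)=\nu s-a_1+\sum_{j=1}^k\phi(d_j)\ \ge\ \nu s-a_{k+1}-\frac\nu4,
\end{equation}
where the inequality follows by summing $\phi(d_j)\ge d_j-2\tau$. For $|S|=m$ and $j\in[k]$, define the scales
\[
\delta_{S,j}=\min\{1,2^{j-1-\lceil\log_2m\rceil}\},\qquad\rho_{S,j}=\tau\delta_{S,j}/50.
\]
Then $\frac1{2m}<\delta_{S,1}\le\frac1m$, $\delta_{S,j}\le\delta_{S,j+1}\le2\delta_{S,j}$, $\delta_{S,k}=1$, and $\rho_{S,j}\ge\tau/(100T)>2\varepsilon$. The numbers $\rho_{S,j}$ take at most $k$ distinct values.

Let $I_{S,1}=\{\xi_i\}_{i\in S}$ and $I_{S,j}=\{w_{S,j}\}$ for $j\ge2$. The \emph{selector} of $S$ at link $j$ is $\chi_{S,j}=\zeta(Z_{S,j})$, where
\[
Z_{S,j}(x)=\sum_{q\in I_{S,j}}\Big(6-\frac{|\ip qx|}{\rho_{S,j}}\Big)_+^{3k}+\sum_{q\in\U_j\setminus I_{S,j}}\Big(\frac{|\ip qx|}{\rho_{S,j}}-1\Big)_+^{3k}.
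\]
Call the selector \emph{active} at $x$ if $Z_{S,j}(x)\le2$. An inactive selector vanishes near $x$. An active one satisfies
\begin{equation}\label{eq:active}
|\ip qx|\ge4\rho_{S,j}\quad\forall q\in I_{S,j},\qquad|\ip qx|\le3\rho_{S,j}\quad\forall q\in\U_j\setminus I_{S,j}.
\end{equation}
In particular, $\chi_{S,j}$ is $C^3$. By \eqref{eq:active}, an active $S$ is determined by $x$, $j$ and $\rho_{S,j}$. So for each $x$ and $j$, at most $k$ selectors are active.

Let $b_{S,j}$ be the average of $\ip qx$ over $q\in I_{S,j}$. Define its clipped version and the \emph{tilts} by
\[
\hat b_{S,j}=b_{S,j}\,\zeta\Big(\frac{|b_{S,j}|}{9k^2\delta_{S,j}}\Big),\qquad c_{S,1}=\hat b_{S,1},\qquad c_{S,j}=\delta_{S,j}\hat b_{S,j}\quad(2\le j\le k).
\]
The members of $S$ modify link $j$ by
\[
\Delta_{S,j}=\begin{cases}
\phi(d_1+c_{S,1}-c_{S,2})-\phi(d_1)-\phi'(d_1)c_{S,1}&j=1,\\
\phi(d_j+c_{S,j}-c_{S,j+1})-\phi(d_j)&1<j<k,\\
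-\phi(d_k)&j=k.
\end{cases}
\]
With $\chi_{S,k+1}:=0$, define for $i\in[M]$
\[
E_{S,j}=\big[1-(1-\chi_{S,j})(1-\chi_{S,j+1})\big]\Delta_{S,j},\qquad
P_i=P+(\phi'(d_1)-1)\ip{\xi_i}x+\sum_{S\ni i}\sum_{j=1}^kE_{S,j}.
\]
Each $P_i$ is $C^3$ and has $P_i(0)=0$. Let $\bar P=\frac1M\sum_iP_i$.

\begin{lemma}\label{lem:der}
There is a number $1\le A\le k^{\O(1)}$, depending only on $T$, such that the following holds on $\mathcal E$. For every $i\in[M]$ and $u_0\in(0,1)$, we can write $P_i=P_i^{\rm f}+P_i^{\rm c}$ so that, in absolute value on $\X_0$:\\
(a) the partial derivatives of $P_i^{\rm f}$ of order $r\le2$ are at most $Au_0^{2-r}$;\\
(b) those of $P_i^{\rm c}$ are at most $A$ up to order $2$, and at most $A/u_0$ for order $3$;\\
(c) those of $\ip{\nabla P_i^{\rm c}(\cdot)}{x^\circ}$ are at most $A\varepsilon/u_0$ up to order $2$;\\
(d) those of $\bar P-P$ are at most $A/T$ up to order $2$.
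\end{lemma}
\begin{proof}
Say that a function $F$ has \emph{weight $\alpha$ at scale} $\delta\le1$ if
\[
|D^rF(x)[y_1,\dots,y_r]|\le k^{\O(1)}\delta^{\alpha-r}\|y_1\|_\Q\cdots\|y_r\|_\Q\qquad\forall x\in\X_0,\ 0\le r\le3.
\]
This property survives decreasing $\alpha$ or changing $\delta$ by a factor of $2$. Weights add under products. Weight $0$ is preserved by composition with a scalar function whose derivatives up to order $3$ are $k^{\O(1)}$ on the relevant range. Every $q\in\Q$ has entries in $[-2k,2k]$, so $|\ip qx|\le4k^2$ on $\X_0$, and $\ip q\cdot$ has weight $0$ at every scale.

\emph{Selectors.} Fix $x\in\X_0$ at which $\chi_{S,j}$ is active, and put $\rho=\rho_{S,j}$. Let $N$ be the number of $q\in\U_j$ with $|\ip qx|>\rho$. If $j=1$, then $N\le M=T^3$. If $j\ge2$, we sum these vectors with suitable signs and use Cauchy--Schwarz and Lemma \ref{lem:good} to get
\[
N^2\rho^2\le\Big(Nnk^2+\frac{N^2n}{T^3}\Big)\frac{2k}h=\Big(Nk^2+\frac{N^2}{T^3}\Big)\frac{2k}p.
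\]
Since $p\ge T^{-1/2}$ and $\rho\ge\tau/(100T)$, we have $2k/(pT^3)\le\rho^2/2$. Hence $N\le4k^3/(p\rho^2)\le T^3$ in this case too.

Write $Z_{S,j}(x)=\sum_qt_q^{3k}$ with $t_q\ge0$. By \eqref{eq:active}, at most $N$ of the $t_q$ are nonzero. As $N^{1/(3k)}\le2$, H\"older's inequality gives, for $r\le3$,
\[
\sum_qt_q^{3k-r}\le N^{r/(3k)}Z_{S,j}(x)^{1-r/(3k)}\le16.
\]
So $|D^rZ_{S,j}(x)[y_1,\dots,y_r]|\le16(3k/\rho)^r\prod_l\|y_l\|_\Q$. It follows that $\chi_{S,j}$ has weight $0$ at scale $\delta_{S,j}$.

\emph{Links.} The $r$-th derivative of $t\mapsto t\zeta(|t|/B)$ is $\O(B^{1-r})$. Thus, at scale $\delta_{S,j}$, the tilt $c_{S,j}$ has weight $1$ if $j=1$ and weight $2$ if $j\ge2$. Dropping the index $S$, we have
\begin{align*}
\Delta_1&=c_1^2\int_0^1(1-t)\phi''(d_1+tc_1)\,dt-c_2\int_0^1\phi'(d_1+c_1-tc_2)\,dt,\\
\Delta_j&=(c_j-c_{j+1})\int_0^1\phi'\big(d_j+t(c_j-c_{j+1})\big)\,dt\qquad(1<j<k).
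\end{align*}
Hence $E_{S,j}$ has weight $2$ at scale $\delta_{S,j}$ for $j<k$. At scale $1$ all weights coincide, so $E_{S,k}$, $P$ and $(\phi'(d_1)-1)\ip{\xi_i}x$ have weight $2$ at scale $1$.

\emph{Splitting.} Let $P_i^{\rm f}$ be the sum of the $E_{S,j}$ with $S\ni i$ and $\delta_{S,j}\le u_0$, and let $P_i^{\rm c}=P_i-P_i^{\rm f}$. All but at most $2k^2$ of the $E_{S,j}$ vanish near any given point. Coordinate vectors have $\|\cdot\|_\Q\le2k$, and $\|x^\circ\|_\Q\le\varepsilon$. This proves (a)--(c). Finally,
\[
\bar P-P=(\phi'(d_1)-1)\Big\langle\frac1M\sum_i\xi_i,x\Big\rangle+\sum_{S,j}\frac{|S|}ME_{S,j}.
\]
The entries of $\frac1M\sum_i\xi_i$ are at most $kT^{-3/2}$ in absolute value, and $|S|/M\le T^{-2}$. This proves (d).
\end{proof}

\paragraph{Step 3: What the average reveals.}
Fix $S$ with $|S|=m$. Define $\theta^S=(\theta_1^S,\dots,\theta_k^S)$ by
\[
\theta_1^S=\theta_1+\frac1m\sum_{i\in S}\xi_i,\qquad\theta_j^S=\theta_j+\delta_{S,j}w_{S,j}\quad(2\le j\le k).
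\]
With $a_j^S=\ip{\theta_j^S}x$, the tilted chain without its last link is
\[
P^S(x)=\nu s-a_1^S+\sum_{j=1}^{k-1}\phi(a_j^S-a_{j+1}^S).
\]
Let $\kappa_1=\frac1{m+1}$ and $\kappa_j=\delta_{S,j}/(1+\delta_{S,j}^2)$ for $j\ge2$. In both cases $\frac12\delta_{S,j}\le\kappa_j\le2\delta_{S,j}$. Write $u=\sum_{\ell\in H}x_\ell$ and $u_1=7pk$. Call $x\in\X_0$ \emph{$S$-typical} if $u<u_1$, $|a_{k+1}|<\varepsilon$, and for all $j\in[k]$,
\[
|\ip qx-\kappa_ja_j^S|<\varepsilon\quad\forall q\in I_{S,j},\qquad|\ip qx|<\varepsilon\quad\forall q\in\U_j\setminus I_{S,j}.
\]

\begin{lemma}\label{lem:avg}
On $\mathcal E$, every $S$-typical $x$ satisfies $\frac1m\sum_{i\in S}P_i(x)=P^S(x)$ and $\bar P(x)\ge\nu(s-\frac12)$.
\end{lemma}
\begin{proof}
First, no selector of a set $S'\ne S$ is active at $x$. For $j\ge2$ this follows from \eqref{eq:active} and $|\ip{w_{S',j}}x|<\varepsilon$. For $j=1$, \eqref{eq:active} would force $S'\subsetneq S$. It would then require two of the numbers $\ip{\xi_i}x$, $i\in S$, to differ by at least $\rho_{S',1}>2\varepsilon$, which contradicts typicality.

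Second, $|a_j^S|\le4k^2$, so $|b_{S,j}|\le8k^2\delta_{S,j}+\varepsilon\le9k^2\delta_{S,j}$ and the clipping has no effect. Thus $c_{S,j}=a_j^S-a_j$. This number is within $\varepsilon$ of $a_j^S$ times a factor in $[0,1]$, so $|a_j|\le|a_j^S|+\varepsilon$.

Third, we show that $E_{S,j}(x)=\Delta_{S,j}(x)$ for all $j$. If $|a_j^S|\ge\tau/3$, then $|\ip qx|\ge\tau\delta_{S,j}/6-\varepsilon\ge6\rho_{S,j}$ for all $q\in I_{S,j}$. So $Z_{S,j}(x)=0$ and $\chi_{S,j}(x)=1$. Therefore, for $j<k$, the bracket in $E_{S,j}$ equals $1$ unless both $|a_j^S|$ and $|a_{j+1}^S|$ are below $\tau/3$. In that case $d_j$ and $d_j+c_{S,j}-c_{S,j+1}=a_j^S-a_{j+1}^S$ are both below $\tau$, and $\Delta_{S,j}(x)=0$. For $j=k$, the bracket equals $1$ unless $|a_k^S|<\tau/3$. In that case $d_k<\tau/3+2\varepsilon<\tau$, and $\Delta_{S,k}(x)=0$.

Combining the three facts, we obtain
\[
\frac1m\sum_{i\in S}P_i(x)=P(x)+(\phi'(d_1)-1)c_{S,1}+\sum_{j=1}^k\Delta_{S,j}(x)=P^S(x).
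\]
The second claim follows from \eqref{eq:chain}, $|a_{k+1}|<\varepsilon$ and Lemma \ref{lem:der}(d).
\end{proof}

\begin{lemma}\label{lem:typ}
Let $x\in\X_0$ be a function of $\theta^S$ and an independent seed. The probability that $\mathcal E$ holds and $x$ is not $S$-typical is at most $\exp(-T^{3.4})$.
\end{lemma}
\begin{proof}
We do not condition on $\mathcal E$ in this proof. Let $q$ be one of the vectors $\theta_{k+1}$, $\xi_i$ or $w_{S,j}$. Then $(q,\theta^S)$ is jointly Gaussian. The conditional mean $\E[q\mid\theta^S]$ is $\kappa_j\theta_j^S$ if $q\in I_{S,j}$, and it is $0$ for the remaining $q$. The residual $q-\E[q\mid\theta^S]$ is independent of $x$ and has covariance at most the identity. So the condition on $q$ fails with probability at most $2\exp(-\varepsilon^2h/(4k))$.

For $q=w_{S',j}$ with $S'\ne S$, the signs that define $q$ are independent of $(x,g_j)$. If the entries of $g_j$ lie in $[-k,k]$, Hoeffding's inequality bounds the failure probability by $2\exp(-\varepsilon^2h/(4k^3))$.

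Finally, condition on the seed and on all vectors in Step 1 except $x^\circ$, and suppose $|G|\ge n/3$. Then $u$ is a sum of $h$ numbers in $[0,1/h]$ sampled without replacement. Its mean is at most $2kh/|G|\le6pk$. Hoeffding's inequality, which also holds without replacement, gives $\mathbb P(u\ge u_1)\le\exp(-2hp^2k^2)$.

Since $\varepsilon^2h\ge T^{3.5}$ and $hp^2\ge T^{6.5}$, a union bound over the $\exp(\O(T\ln T))$ conditions completes the proof.
\end{proof}

\paragraph{Step 4: DR-submodular utilities.}
Assume $\mathcal E$. Call the coordinates in $H$ hidden and the others visible. Write $x=y+z$, where $y$ is the visible part and $z$ is the hidden part. Then $u=\1^Tz\in[0,1]$, and we set $v=\1^Ty=s-u$. For $u_0\in(0,\frac14]$ and the corresponding splitting from Lemma \ref{lem:der}, define
\[
\Lambda_i(x)=(1-u)P_i^{\rm c}(y)+\ip{\nabla P_i^{\rm c}(y)}z,\qquad
\Gamma_i(x)=\zeta(u/u_0)\big(e^{-u}P_i(x)-\Lambda_i(x)\big).
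\]
So $\Lambda_i+\Gamma_i$ equals $e^{-u}P_i$ for $u\le u_0$ and is affine in $z$ for $u\ge2u_0$. We claim that there is an absolute constant $C_1\ge1$ such that, on $\X_0$,
\begin{equation}\label{eq:gamma}
\text{the partial derivatives of $\Gamma_i$ up to order $2$ are bounded by $C_1A$ and vanish for $u\ge2u_0$.}
\end{equation}
To see this, let $Y=e^{-u}P_i^{\rm c}$. Then
\[
e^{-u}P_i-\Lambda_i=e^{-u}P_i^{\rm f}+\big[Y(y+z)-Y(y)-\ip{\nabla Y(y)}z\big].
\]
By Lemma \ref{lem:der}(b), the partial derivatives of $Y$ are $\O(A)$ up to order $2$ and $\O(A/u_0)$ for order $3$. Since $\|z\|_1=u$, the bracket is $\O(Au^2)$, its first partial derivatives are $\O(Au)$, and its second partial derivatives are $\O(A+Au/u_0)$. Together with Lemma \ref{lem:der}(a), this shows that for $u\le2u_0$ the partial derivatives of $e^{-u}P_i-\Lambda_i$ of order $r\le2$ are $\O(Au_0^{2-r})$. Those of $\zeta(u/u_0)$ are $\O(u_0^{-r})$, and \eqref{eq:gamma} follows from the product rule.

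We now fix the remaining parameters, in this order:
\[
u_0=\frac\nu{1200C_1A},\qquad\eta=\frac{u_0}{100C_1A},\qquad\gamma=\frac{\eta\nu}{100},\qquad h=\Big\lfloor\frac{n\gamma}{14k}\Big\rfloor.
\]
The numbers $u_0,\eta,\gamma,p$ are all at least $k^{-\O(1)}$. In particular, $p\in[T^{-1/2},\frac14]$ as required. Also, $2u_1\le\gamma\le u_0$. Define a $C^2$ function $\psi$ by
\[
\psi(0)=1,\qquad\psi'(0)=-1,\qquad\psi''(u)=e^{-u}\max\Big\{\zeta\Big(\frac u{u_1}\Big),\ 3C_1A\eta\,\zeta\Big(\frac u{2u_0}\Big)\Big\}.
\]
Then $\psi(u)=e^{-u}$ on $[0,u_1]$, $\psi''\ge C_1A\eta$ on $[0,2u_0]$, and $\int_0^1\psi''\le2u_1+12C_1A\eta u_0\le2\gamma$. Hence $\psi(u)\ge1-u$ and $\psi'(u)\le-\frac12$ on $[0,1]$, and $\psi(1)\le2\gamma$. The utilities are
\[
F_i=1-\zeta(s/k)e^{-v}V_i+\gamma\omega,\qquad V_i=\psi(u)+\eta(\Lambda_i+\Gamma_i),\qquad\omega=4s-\frac p2s^2-\frac h2\|x\|^2.
\]
Wherever $u\le u_1$, we have
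\begin{equation}\label{eq:Phi}
F_i=\Phi[P_i],\qquad\text{where}\quad\Phi[\tilde P]:=1-\zeta(s/k)e^{-s}(1+\eta\tilde P)+\gamma\omega.
\end{equation}

\begin{lemma}\label{lem:emb}
On $\mathcal E$, each $F_i$ is normalized and $\gamma h$-strongly DR-submodular on $\X$. It satisfies $\gamma\le\partial_\ell F_i\le\O(1)$ for all $\ell$, $\|\nabla^2F_i\|=\O(n)$, and $F_i(x^\circ)\ge1-3\gamma$.
\end{lemma}
\begin{proof}
Drop the index $i$ and let $W=e^{-v}V$. We first show that on $\X_0$,
\begin{equation}\label{eq:W}
\partial_\ell W\le\varepsilon,\qquad\partial_\ell\partial_{\ell'}W\ge-\varepsilon\qquad\forall\ell,\ell'\in[n].
\end{equation}
\emph{Suppose $\ell$ is hidden.} Then $\partial_\ell\Lambda=\partial_\ell P^{\rm c}(y)-P^{\rm c}(y)$. This function and its visible first derivatives are bounded by $2A$, and its hidden derivatives vanish. Since $3C_1A\eta\le\frac14$, \eqref{eq:gamma} gives $e^v\partial_\ell W=\partial_\ell V\le-\frac14$. If $\ell'$ is visible, then $|\partial_\ell\partial_{\ell'}V|\le\frac14$, so $e^v\partial_\ell\partial_{\ell'}W=\partial_\ell\partial_{\ell'}V-\partial_\ell V\ge0$. If $\ell'$ is hidden, then $e^v\partial_\ell\partial_{\ell'}W=\psi''(u)+\eta\,\partial_\ell\partial_{\ell'}\Gamma\ge0$ by \eqref{eq:gamma} and the choice of $\psi$.

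\emph{Suppose $\ell$ and $\ell'$ are visible.} Write
\[
\Lambda=(1-u)P^{\rm c}(y)-\ip{\nabla P^{\rm c}(y)}{x^\circ-z}+\ip{\nabla P^{\rm c}(y)}{x^\circ},\qquad\text{where }\|x^\circ-z\|_1=1-u.
\]
By Lemma \ref{lem:der}(b,c), the visible partial derivatives of $\Lambda$ up to order $2$ are bounded by $\frac A{u_0}(2(1-u)+\varepsilon)$. By \eqref{eq:gamma}, those of $\Gamma$ are bounded by $2C_1A(1-u)$. So those of $\eta(\Lambda+\Gamma)$ are bounded by $\frac{1-u}{25}+\frac\varepsilon{100}$. Since $\psi(u)\ge1-u$, both
\[
-e^v\partial_\ell W=V-\partial_\ell V\qquad\text{and}\qquad e^v\partial_\ell\partial_{\ell'}W=V-\partial_\ell V-\partial_{\ell'}V+\partial_\ell\partial_{\ell'}V
\]
are at least $-\varepsilon$. This proves \eqref{eq:W}.

The same estimates show that the partial derivatives of $W$ up to order $2$ are $\O(e^{-v})$ on $\X_0$. The derivatives of $\zeta(s/k)$ vanish unless $s\ge k$, and then $e^{-v}\le e^{1-k}\le1/T$. So on all of $\X$, the function $-\zeta(s/k)W$ has first partial derivatives at least $-\O(1/T)$ and second partial derivatives at most $\O(1/T)$. All of these are $\O(1)$ in absolute value.

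On $\X$ we have $\partial_\ell\omega=4-ps-hx_\ell\in[2,4]$ and $\nabla^2\omega=-p\1\1^T-hI$. Since $\gamma p\ge k^{-\O(1)}$, the term $\gamma\omega$ absorbs the $\O(1/T)$ errors. This gives the claims about the derivatives of $F$.

By \eqref{eq:Phi} and $P_i(0)=0$, we have $F(0)=0$. At $x^\circ$ we have $u=s=1$, $v=0$, $\Gamma=0$ and $\eta|\Lambda|\le\varepsilon$ by Lemma \ref{lem:der}(c). As $\omega\ge0$, it follows that $F(x^\circ)\ge1-2\gamma-\varepsilon\ge1-3\gamma$.
\end{proof}

\paragraph{Step 5: Regret.}
Draw the objects of Step 1 conditioned on $\mathcal E$. Independently, draw i.i.d.\ uniform indices $i_1,\dots,i_T\in[M]$, and let $f_t=F_{i_t}$. The mean is $f=\frac1M\sum_iF_i$. Fix $1\le m<T$. With probability at least $1-1/T$, the indices $i_1,\dots,i_m$ are distinct. Condition on them in this case, and let $S$ be their set.

Consider a reference run of round $m+1$ in which the oracle answers according to $\Phi[P^S]$. Its queries and its output are functions of $\theta^S$ and the seed. By Lemmas \ref{lem:good} and \ref{lem:typ} and a union bound over $\exp(T^3)+1$ points, the following holds with probability at least $1-1/T$ given $\mathcal E$: the output and all queries in $\X_0$ are $S$-typical.

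On this event the actual run coincides with the reference run, by induction on the queries. Indeed, $\Phi$ is affine, so \eqref{eq:Phi} and Lemma \ref{lem:avg} give $\bar f_m=\Phi[P^S]$ on the $S$-typical points with $s<2k$. These points form a relatively open subset of $\X$, so the gradients and Hessians agree there too. At points with $s\ge2k$, both functions agree with $1+\gamma\omega$ up to second order.

The output $x_{m+1}\in\K$ is therefore $S$-typical. By \eqref{eq:Phi} and Lemma \ref{lem:avg},
\[
f(x_{m+1})=\Phi[\bar P](x_{m+1})\le1-e^{-s}\big(1+\eta\nu(s-\tfrac12)\big)+4\gamma\overset{\text{(a)}}\le1-\frac1e-\frac{\eta\nu}{2e}+4\gamma\le1-\frac1e-14\gamma,
\]
where (a) holds because $e^{-s}(1+\eta\nu(s-\frac12))$ decreases on $[0,1]$. By Lemma \ref{lem:emb}, $(1-\frac1e)f(x^*)\ge1-\frac1e-2\gamma$. So round $m+1$ contributes at least $12\gamma$ to $\SR_T$ with probability at least $1-2/T$. Every round contributes at least $-\O(1)$, since $0\le f\le\O(1)$ on $\K$. Hence each round after the first has expected contribution at least $11\gamma$, and $\E[\SR_T]\ge10\gamma T$. Each of these bounds is an average over instances in $\mathcal E$, so it holds for some fixed instance.

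Finally, replace $\X$, $\K$ and $F_i(x)$ by $\sqrt h\,\X$, $\sqrt h\,\K$ and $c_0pF_i(x/\sqrt h)$ for a small absolute constant $c_0$. The diameter becomes at most $\sqrt2$. By Lemma \ref{lem:emb}, the utilities become $1$-Lipschitz, $1$-smooth and $c_0p\gamma$-strongly DR-submodular. The regret is multiplied by $c_0p$. Since $c_0p\gamma\ge(\ln T)^{-\O(1)}$, the theorem follows. \qed

\paragraph{Remark.}
The regret analysis of Algorithm~1 of \cite{SRF} evaluates utilities on $\K+\K$, but only to derive the inequality $F(x')-F(x)\le\ip{\nabla F(x)}{x'}-\frac\mu2\|x'\|^2$ for $x,x'\in\K$. Our utilities satisfy this inequality, so their analysis applies to our instances. To check it before rescaling, take $\mu=\gamma h$ and $w=(x'-x)_+$. Then
\[
F_i(x')\le F_i(x+w)\le F_i(x)+\ip{\nabla F_i(x)}w-\frac\mu2\|w\|^2.
\]
The right side is non-decreasing in each $w_\ell\in[0,1/h]$ because $\partial_\ell F_i\ge\gamma$, so we may replace $w$ by $x'$.

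\subsection*{Proof of Theorem \ref{thm:conc}}
Keep the notation above and use the utilities $\tilde F_i=\nu s-P_i+\gamma\omega$ on $\K$. Their mean is $f=\nu s-\bar P+\gamma\omega$. Since $P$ is convex, Lemma \ref{lem:der}(d) shows that all eigenvalues of $\nabla^2f$ are at most $nA/T-\gamma h\le-\gamma h/2$. By Lemma \ref{lem:good}(iii), $P(x^\circ)\le\varepsilon$, so $f(x^\circ)\ge\nu-\varepsilon-A/T$.

Repeat Step 5 with the reference function $\nu s-P^S+\gamma\omega$. With probability at least $1-2/T$, the output is $S$-typical, and then Lemma \ref{lem:avg} gives $f(x_{m+1})\le\frac\nu2+4\gamma$. So each round after the first has expected regret at least $\nu/3$. By Lemma \ref{lem:der}, the gradient entries of $\tilde F_i$ are $\O(A)$ and $\|\nabla^2\tilde F_i\|=\O(An)$. Rescaling to $\frac{c_0p}A\tilde F_i(x/\sqrt h)$ and enlarging $C$ if necessary completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:ub}}
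Let $y^{(j)}$ be the iterates of Algorithm \ref{alg} with $f$ in place of $\bar f_m$. All iterates lie in $\K$ because $0\in\K$. The $y^{(j)}$ are deterministic, so $\E\|\nabla\bar f_m(y^{(j)})-\nabla f(y^{(j)})\|\le\sigma/\sqrt m$. Projection is non-expansive and $\bar f_m$ is $L$-smooth. Hence $D_j=\E\|x^{(j)}-y^{(j)}\|$ satisfies
\[
D_{j+1}\le2D_j+\frac\sigma{L\sqrt m},\qquad\text{and so}\qquad D_j\le\frac{(2^j-1)\sigma}{L\sqrt m}.
\]
For $j<J$, the error $\epsilon_j=\nabla\bar f_m(x^{(j)})-\nabla f(x^{(j)})$ therefore satisfies $\E\|\epsilon_j\|\le2LD_j+\sigma/\sqrt m\le2^J\sigma/\sqrt m$. Next,
\begin{align*}
J\big(f(x^{(j+1)})-f(x^{(j)})\big)&\overset{\text{(a)}}\ge\ip{\nabla f(x^{(j)})}{v^{(j)}}-\frac L{2J}\|v^{(j)}\|^2\\
&\overset{\text{(b)}}\ge\ip{\nabla f(x^{(j)})}{x^*}-\frac{LR^2}{2J}-R\|\epsilon_j\|\\
&\overset{\text{(c)}}\ge f(x^*)-f(x^{(j)})-\frac{LR^2}{2J}-R\|\epsilon_j\|.
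\end{align*}
Here (a) is smoothness, (b) holds because $v^{(j)}$ maximizes $\ip{\nabla\bar f_m(x^{(j)})}v-\frac L{2J}\|v\|^2$ over $\K$, and (c) is \eqref{eq:dr}. Iterating and using $(1-\frac1J)^J\le\frac1e$ gives the first claim. The second follows by summing over $m$, since $2^J\le2(m+1)^{1/4}$ and the first round costs at most $\beta R$. \qed

\subsection*{Proof of Theorem \ref{thm:env}}
Let $F=\bar f_m$ and $\lambda=\lambda_m$. The envelope $F^+$ is concave and upper semicontinuous, so $\hat x=x_{m+1}$ exists and is unique. We first recall the correlation gap argument of \cite{CCPV}. Apply \eqref{eq:dr} at the point $tx$ with $x'=Y$ and take expectations. This gives $F^+(x)\le F(tx)+\frac d{dt}F(tx)$ for $t\in[0,1]$. Integrating against $e^{t-1}$ yields $F\ge(1-\frac1e)F^+$ on $\K$. Therefore
\[
F(\hat x)\ge\Big(1-\frac1e\Big)F^+(\hat x)\ge\Big(1-\frac1e\Big)F(x^*)-\frac{\lambda R^2}2.
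\]
Now use the stability argument of \cite{BE,SSSS}. Replace one utility $f_t$ by an independent copy, and let $\hat x'$ be the new maximizer. The utilities take values in $[0,\beta R]$ on $\K$, so $F$ changes by at most $\beta R/m$ uniformly, and so does $F^+$. Adding the strong concavity inequalities at the two maximizers gives $\lambda\|\hat x-\hat x'\|^2\le2\beta R/m$.

Since $\hat x'$ is independent of $f_t$ and has the law of $\hat x$, we have $\E f_t(\hat x')=\E f(\hat x)$. Averaging over $t\in[m]$ gives $\E[F(\hat x)-f(\hat x)]\le\beta\sqrt{2\beta R/(\lambda m)}$. With our choice of $\lambda$,
\[
\E f(x_{m+1})\ge\Big(1-\frac1e\Big)f(x^*)-2\beta Rm^{-1/3}.
\]
Summing over $m$ and adding at most $\beta R$ for the first round completes the proof. \qed

\end{document}
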